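# Compact Linear Programs for Preemptive Scheduling with Controllable Processing Times —The Extension Complexity of Scheduling Polymatroids—

Claude

*Autonomous unpublished manuscript*

**Abstract**

The processing requirements that $n$ jobs with release dates and due dates can receive on $m$ preemptive parallel machines form a polymatroid. Its classical linear programming models have size $O(n^2)$ for identical machines and $O(mn^2)$ for uniform machines. We determine, up to logarithmic factors, how large an exact model must be in the worst case.

For identical machines and arbitrary real data we give a model of size $O(n\log n\log m)$. For every speed vector with $\kappa$ distinct values and $m\le n/2$, the worst-case size is between $\Omega(\kappa n)$ and $O(\kappa n\log^2 n)$. If moreover all speeds are distinct, it is $\Theta(mn)$, provided that the release dates are equal or $m\ge\log^2 n$. The lower bounds are unconditional and apply to all linear extended formulations. They use dates of doubly exponential magnitude. For polynomially bounded integer speeds, they hold with dates of $O(n\log n)$ bits at the loss of a factor $O(\log n)$.

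## 1 Introduction

We ask how many linear inequalities are needed to express that a set of jobs can be preemptively scheduled on parallel machines. The answer turns out to be governed by the number of distinct machine speeds.

**Our Problems** Let $N=\{1,\dots,n\}$ be a set of jobs, where job $j$ has release date $r(j)$ and due date $d(j)\ge r(j)$. There are $m$ machines with speeds $s_1\ge\dots\ge s_m>0$, and we assume $2\le m\le n$. The speeds take $\kappa$ distinct values, with multiplicities $m_1,\dots,m_\kappa$. *Identical* machines are the case $\kappa=1$; in general the machines are called *uniform*. Preemption and migration are free. At any moment a job uses at most one machine, and a machine serves at most one job.

Let $P\subseteq\mathbb R^N_+$ be the set of vectors $p$ for which some schedule gives each job $j$ exactly $p(j)$ units of work within $[r(j),d(j)]$. The problem with controllable processing times studied by Shakhlevich, Shioura and Strusevich [15] is

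$$\text{(LP)}\qquad \text{Maximize } \sum_{j\in N}w(j)p(j)\quad\text{subject to } p\in P,\ \ \underline p\le p\le\overline p .$$

The same set $P$ underlies feasibility testing, imprecise computation and problems with nonlinear compression costs; see [17].

An *extended formulation* of $P$ is a linear system in $p$ and auxiliary variables whose solution set projects onto $P$. Its *size* is the total number of variables, constraints and nonzero coefficients. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in an extended formulation. Our upper bounds are on the size, and our lower bounds are on $\mathrm{xc}(P)$.

**Previous Results** Horn [11] described $P$ for identical machines by a flow network with $O(n^2)$ arcs. For uniform machines, Martel [13] used polymatroidal flows, and Federgruen and Groenevelt [5] gave an ordinary network with $O(\kappa n^2)$ arcs. Applying Goemans's formulation of the permutahedron [9] in each time interval gives size $O(n^2\log n)$. We know of no subquadratic exact formulation in the literature for arbitrary dates and an arbitrary number of identical machines.

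On one machine, a balanced binary tree over the time intervals reduces the network to $O(n\log n)$ arcs [3]. The running time quoted in [15] for identical machines appeals to the same tree. In its direct form, however, the tree network is not exact when $m\ge2$.

To see this, take two unit-speed machines, two jobs with window $[0,1]$, and two jobs with window $[0,2]$. The vectors $(1,1,1,1)$ and $(0,0,2,0)$ are feasible. If the last two jobs are joined only to the tree node $[0,2]$, then any network that accepts both vectors also accepts $(1,1,2,0)$, which is infeasible. This raises the question whether any exact model of nearly linear size exists.

| Machines | Release dates | Previous size | This paper: size | This paper: lower bound |
|---|---|---|---|---|
| identical | same or arbitrary | $O(n^2)$ | $O(n\log n\log m)$ | $\Omega(n\log m)$ |
| $\kappa$ speeds | arbitrary | $O(n^2\min\{\kappa,\log n\})$ | $O(\kappa n\log^2 n)$ | $\Omega(\kappa n)$ |
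| distinct speeds | arbitrary | $O(n^2\min\{m,\log n\})$ | $O(mn+n\log n\log m)$ | $\Omega(mn)$ |
| distinct speeds | same | $O(n^2\min\{m,\log n\})$ | $O(mn)$ | $\Omega(mn)$ |

Table 1: Results for arbitrary due dates. The lower bounds are worst-case bounds over dates of unrestricted magnitude, for $m\le n/2$.

**Our Approach and Results** The results are listed in Table 1. The first main theorem shows that an exact tree model exists.

**Theorem 1.1.** *For all real dates and speeds, $P$ has an extended formulation of size*
$$O\Big(n\sum_{c=1}^{\kappa}\log^2(2m_c)+n\log n\log m\Big).$$
*All coefficients lie in $\{0,\pm1\}$. The values of the dates and speeds occur only in the right-hand side.*

Adding the bounds on $p$ turns (LP) on identical machines into an explicit linear program of size $O(n\log n\log m)$. Since the projection is exactly $P$, the formulation can also be combined with any objective and any side constraints on $p$.

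The construction has two ingredients. First, a tree node passes to its parent a vector of unused capacities, with one entry per machine. Second, a node spanning $q$ time intervals needs only $q$ entries for each distinct speed, because the other entries can be fixed in advance.

The capacity vectors are in the spirit of the composite processors of Gonzalez and Sahni [10]. We link them by the sorting-network constraints of Goemans [9]; see also Kaibel and Pashkovich [12]. The fixing of entries is analogous to the reduction steps in Eppstein's offline algorithm for minimum spanning trees [4].

The second main theorem shows that the factor $\kappa$ is unavoidable.

**Theorem 1.2.** *Fix any speeds with $\kappa$ distinct values, and let $n>m$.*

(i) *There are integer dates for which $\mathrm{xc}(P)\ge\kappa(n-m)/4$.*

(ii) *If the speeds are integers bounded by a polynomial in $n$, there are integer dates of $O(n\log n)$ bits for which $\mathrm{xc}(P)=\Omega(\kappa(n-m)/\log n)$.*

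The dates in (i) have exponentially many bits. The proof uses the factorization theorem of Yannakakis [18] and a quantitative form of the fooling-set argument (cf. [6]), in which the magnitudes of the slacks matter as well as their zero pattern.

These results concern the size of models; we claim no new running times. We leave open the logarithmic gaps in Table 1, and the extension complexity for uniform machines with polynomially bounded dates.

**Organization of This Paper** Sect. 2 proves Theorem 1.1, and Sect. 3 develops the lower bound technique. Sect. 4 treats identical machines. Sect. 5 treats uniform machines and proves Theorem 1.2. Two proofs are deferred to the Appendix.

## 2 Divide-and-Conquer Formulation of the Scheduling Polymatroid

A vector is *sorted* if it is nonnegative and nonincreasing. Sorted vectors are extended by zeros, so that $s_k=0$ for $k>m$. Put $S_k=s_1+\dots+s_k$.

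For a sorted vector $c$ and a finite multiset $W$ of nonnegative numbers, let $\langle c,W\rangle=\sum_k c_kW_{(k)}$, where $W_{(k)}$ is the $k$-th largest element of $W$. We write $\uplus$ for the union of multisets and $w[X]$ for the multiset $\{w(j)\mid j\in X\}$.

List the $2n$ dates in nondecreasing order, keeping repetitions and placing each $r(j)$ before $d(j)$. Interval $h$ lies between the $h$-th and $(h+1)$-st entries and has length $\Delta_h\ge0$. Let $N_h$ be the set of jobs whose release date is among the first $h$ entries and whose due date is not. Append intervals with $\Delta_h=0$ and $N_h=\emptyset$ until there are $2^H$ intervals, where $2n\le 2^H<4n$.

It is known [5, 13, 16] that $P$ is the polymatroid

$$P=\{p\ge0\mid p(X)\le\varphi(X)\ (X\subseteq N)\},\qquad \varphi(X)=\sum_h\Delta_hS_{|X\cap N_h|},\tag{2.1}$$

where $p(X)=\sum_{j\in X}p(j)$. The greedy algorithm [8] therefore gives

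$$\max_{p\in P}w\cdot p=\sum_h\Delta_h\langle s,w[N_h]\rangle\qquad(w\in\mathbb R_+^N).\tag{2.2}$$

We shall construct a linear system with the same optimal values. Its building block divides a capacity vector $g$ into amounts $x$ for new jobs and a remainder $e$. The proof of the next lemma is in Sect. A.1.

**Lemma 2.1.** *For $\ell\ge1$ and $a\ge0$ there is a homogeneous linear system $G(e,x;g)$ in $e,g\in\mathbb R^\ell$, $x\in\mathbb R^a$ and auxiliary variables, with coefficients in $\{0,\pm1\}$ and size $O((\ell+a)\log(\min\{\ell,a\}+2))$, that has the following properties. Let $y\in\mathbb R^\ell$ be sorted, let $u\in\mathbb R_+^a$, and let $z$ be the sorted vector of the $\ell$ largest elements of $y\uplus u$.*

(i) *Every solution satisfies $y\cdot e+u\cdot x\le z\cdot g$.*

(ii) *For every sorted $g$ there is a solution with equality in* (i) *such that $e_k=g_{\pi(k)}$, where $\pi$ is increasing and $k\le\pi(k)\le k+a$.*

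We next explain which entries can be fixed. A *run* is a maximal block of equal positive speeds. Let $s^i$ be obtained from $s$ by shortening each run to at most $2^i$ entries. Its length is $\ell_i=\sum_c\min\{m_c,2^i\}$, and $s^H=s$.

In each run of $s^{i+1}$, call the last $2^i$ positions *open* (all of them if the run is shorter) and the others *settled*. For a vector $z$ of length $\ell_{i+1}$, let $z^\circ$ be its subvector on the open positions. Thus $(s^{i+1})^\circ=s^i$. For $0\le\nu\le2^i$ we have

$$s^{i+1}_{k+\nu}=\begin{cases}s^{i+1}_k&\text{if $k$ is settled},\\ s^i_{k^\circ+\nu}&\text{if $k$ is the $k^\circ$-th open position}.\end{cases}\tag{2.3}$$

The first case holds because at least $2^i$ positions of the run follow $k$. In the second case, the rest of the current run is the same in both vectors, and each later run is either unchanged or has at least $2^i$ entries in both.

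**Lemma 2.2.** *If $z$ is a sorted vector of length $\ell_{i+1}$ and $|W|\le2^i$, then*
$$\langle s^{i+1},z\uplus W\rangle=\sum_{k\text{ settled}}s^{i+1}_kz_k+\langle s^i,z^\circ\uplus W\rangle .$$

*Proof.* Sort $z\uplus W$, preserving the order within $z$, and match the resulting list with $s^{i+1}$. The element $z_k$ moves back by at most $2^i$ places. If $k$ is settled, it is therefore matched with speed $s^{i+1}_k$, by (2.3). Delete these matched pairs. Each run loses as many entries as it has settled positions, so what remains is the sorted list of $z^\circ\uplus W$ matched with $s^i$. □

Take the complete binary tree whose leaves are the intervals. A node $B$ of height $i$ is a block of $2^i$ consecutive intervals, with total length $\Delta(B)$. Job $j$ *covers* $B$ if $j\in N_h$ for all $h\in B$. It *crosses* $B$ if $j\in N_h$ for some but not all $h\in B$.

Let $C(B)$ be the set of jobs crossing $B$. Each such job owns one of the list entries that separate two intervals of $B$, so $|C(B)|<2^i$. All jobs cross the root, and none crosses a leaf.

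For a node $B$ with parent $A$, let $J(B)$ be the set of jobs that cover $B$ but not $A$. The sets $J(B)$ and $C(B)$ are disjoint subsets of $C(A)$, and

$$N_h\cap C(A)=J(B)\cup(N_h\cap C(B))\qquad(h\in B).\tag{2.4}$$

Each node $B$ of height $i$ has a variable vector $f^B\in\mathbb R^{\ell_i}$. If it is not the root, it also has $e^B,g^B\in\mathbb R^{\ell_{i+1}}$ and $x^B\in\mathbb R^{J(B)}$. The formulation is

$$\text{(EF)}\qquad\begin{array}{ll}
f^B=\Delta(B)s^0&(B\text{ a leaf}),\\
f^A=e^{B}+e^{B'}&(A\text{ with children }B,B'),\\
(g^B)^\circ=f^B,\quad g^B_k=\Delta(B)s^{i+1}_k\ \ (k\text{ settled})&(B\text{ a non-root node of height }i),\\
G(e^B,x^B;g^B)&(B\text{ a non-root node}),\\
0\le p(j)\le\sum_{B:\,j\in J(B)}x^B(j)&(j\in N).
\end{array}$$

*Proof of Theorem 1.1.* Both $P$ and the projection of (EF) are down-closed polyhedra in $\mathbb R^N_+$. To prove that they coincide, it suffices to show that each $w\in\mathbb R^N_+$ has the same maximum over both.

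Fix $w$, and define sorted vectors from the root downwards. At the root let $y$ be the zero vector of length $m$. For a node $B$ of height $i$ with parent $A$, let $z^B$ consist of the $\ell_{i+1}$ largest elements of $y^A\uplus w[J(B)]$, and put
$$y^B=(z^B)^\circ,\qquad \theta(B)=\sum_{k\text{ settled}}s^{i+1}_kz^B_k .$$

Elements outside the $\ell_{i+1}$ largest are matched with speed zero and can be discarded. Hence (2.4) and Lemma 2.2 give, for $h\in B$,
$$\langle s^{i+1},y^A\uplus w[N_h\cap C(A)]\rangle=\theta(B)+\langle s^i,y^B\uplus w[N_h\cap C(B)]\rangle .$$
Sum this identity along the path from the root to leaf $h$, multiply by $\Delta_h$, and sum over $h$. By (2.2),

$$\max_{p\in P}w\cdot p=\sum_{B\ne\text{root}}\Delta(B)\theta(B)+\sum_{B\text{ leaf}}\Delta(B)\,s^0\cdot y^B.\tag{2.5}$$

*No solution of* (EF) *exceeds this value.* By Lemma 2.1 (i), each node $B$ with parent $A$ satisfies

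$$y^A\cdot e^B+\sum_{j\in J(B)}w(j)x^B(j)\le z^B\cdot g^B=\Delta(B)\theta(B)+y^B\cdot f^B.\tag{2.6}$$

Sum over all non-root nodes. The two children of $A$ contribute $y^A\cdot f^A$ on the left. This term vanishes if $A$ is the root, and otherwise it cancels the same term on the right. It follows that $w\cdot p$ is at most the value (2.5).

*Some solution attains this value.* We choose the variables from the leaves upwards so that (2.6) always holds with equality. We maintain that $f^B$ is sorted and that, with $i$ the height of $B$ and $q=|C(B)|$,

$$\Delta(B)s^i_{k+q}\le f^B_k\le\Delta(B)s^i_k\qquad(k\ge1).\tag{2.7}$$

This holds at the leaves. Suppose that it holds at a non-root node $B$. The vector $g^B$ is determined by $f^B$, and (2.3) yields

$$\Delta(B)s^{i+1}_{k+q}\le g^B_k\le\Delta(B)s^{i+1}_k\qquad(k\ge1).\tag{2.8}$$

We check that $g^B_k\ge g^B_{k+1}$ for $k<\ell_{i+1}$.

- If both positions are open, this follows because $f^B$ is sorted.
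- If $k$ is settled, then $g^B_k=\Delta(B)s^{i+1}_k\ge g^B_{k+1}$ by (2.8).
- If $k+1$ is settled, then $g^B_k\ge\Delta(B)s^{i+1}_{k+1+q}=g^B_{k+1}$ by (2.8) and (2.3).

So $g^B$ is sorted, and Lemma 2.1 (ii) supplies $e^B$ and $x^B$ with equality in (2.6). The vector $e^B$ is sorted. Since $q+|J(B)|\le|C(A)|$, it satisfies
$$\Delta(B)s^{i+1}_{k+|C(A)|}\le e^B_k\le\Delta(B)s^{i+1}_k .$$
Adding over the two children shows that $f^A$ is sorted and satisfies (2.7).

Finally, set each $p(j)$ to its upper bound in (EF), which is nonnegative because the variables of $G$ are (see Sect. A.1). Then $w\cdot p$ equals the value (2.5).

*Size.* There are fewer than $4n/2^i$ nodes of height $i$. For each of them, $G$ has parameters $\ell=\ell_{i+1}\le m$ and $a<2^{i+1}$, and hence size $O((i+2)\ell_{i+1}+2^i\log m)$. These systems dominate the size of (EF). The second terms sum to $O(n\log n\log m)$. The first terms sum to
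$$O\Big(n\sum_{c}\sum_{i\ge0}(i+2)\min\{m_c/2^{i+1},1\}\Big)=O\Big(n\sum_c\log^2(2m_c)\Big).\qquad\square$$

## 3 Lower Bound Technique

We use the factorization theorem in the following form [18, 7]. Let $Q$ be a polytope of positive dimension with $\mathrm{xc}(Q)=R$. Take finitely many points $p\in Q$ and finitely many affine functions $\sigma$ that are nonnegative on $Q$. Then there are nonnegative numbers $A_i(p)$ and $B_i(\sigma)$ with

$$\sigma(p)=\sum_{i=1}^{R}A_i(p)B_i(\sigma).\tag{3.1}$$

Let $V=\{1,\dots,b\}$, and let $K$ be a set of $a\ge1$ integers. A *triple* is $t=(Z,v,k)$ with $Z\subseteq V$, $v\in V\setminus Z$ and $k\in K$. There are $ab2^{b-1}$ triples. For such a triple and $k'\in K$, define
$$Y(t,k')=\begin{cases}Z&(k'<k),\\ Z\cup\{v\}&(k'\ge k).\end{cases}$$
Given numbers $\beta_1>\dots>\beta_b>0$, write $\beta(D)=\max_{u\in D}\beta_u$ for $D\subseteq V$, with $\beta(\emptyset)=0$. The symbol $\triangle$ denotes symmetric difference.

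**Lemma 3.1.** *Let $Q$ be a polytope of positive dimension. Suppose that there are points $p_t\in Q$, affine functions $\sigma_{Z,k}$ nonnegative on $Q$, and a number $\Gamma\ge2$ such that*

$$\sigma_{Z,k}(p_t)\ge\beta_v,\qquad \sigma_{Z',k'}(p_t)\le\Gamma\,\beta(Z'\,\triangle\, Y(t,k'))\tag{3.2}$$

*for every triple $t=(Z,v,k)$ and all $Z'\subseteq V$, $k'\in K$. Let $\Lambda\ge(\Gamma ab)^2$.*

(i) *If $\beta_v=\Lambda^{2^{b-v}}$ for all $v$, then $\mathrm{xc}(Q)\ge ab/4$.*

(ii) *If $\beta_v=\Lambda^{b-v}$ for all $v$, then $\mathrm{xc}(Q)\ge ab/(2\lceil\log_2(ab^2)\rceil+2)$.*

*Proof.* We may assume $R=\mathrm{xc}(Q)<ab$. By (3.1) and (3.2), each triple $t=(Z,v,k)$ can be given a color $i$ with $A_i(p_t)B_i(\sigma_{Z,k})\ge\beta_v/R$. We bound the size of a color class $\mathcal T$.

For $t=(Z,v,k)$ and $t'=(Z',v',k')$, put $\rho(t,t')=\beta(Z'\triangle Y(t,k'))$. If both triples have color $i$, then
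$$\Gamma^2\rho(t,t')\rho(t',t)\ge A_i(p_t)B_i(\sigma_{Z',k'})\,A_i(p_{t'})B_i(\sigma_{Z,k})\ge\beta_v\beta_{v'}/R^2 .$$
Thus $\rho(t,t')\rho(t',t)>\beta_v\beta_{v'}/\Lambda$. All the $\beta_u$ are integer powers of $\Lambda$, so

$$\rho(t,t')\rho(t',t)\ge\beta_v\beta_{v'}\qquad(t,t'\in\mathcal T).\tag{3.3}$$

If $Z'=Z$ and $k'<k$, then $\rho(t,t')=0$. Consequently,

$$\text{triples of $\mathcal T$ with the same set $Z$ have the same $k$.}\tag{3.4}$$

We now prove (i). Part (ii) is derived from (3.3) and (3.4) in Sect. A.2.

Call $(Z,v,k)\in\mathcal T$ *secondary* if $(Z,u,k)\in\mathcal T$ for some $u<v$. By (3.4), at most $2^b$ triples of $\mathcal T$ are not secondary. We claim that a secondary triple is determined by the set $Z\cup\{v\}$.

Suppose that $t_1=(Z_1,v_1,k_1)$ and $t_2=(Z_2,v_2,k_2)$ are distinct secondary triples with $Z_1\cup\{v_1\}=Z_2\cup\{v_2\}$. By (3.4) we have $v_1\ne v_2$, say $v_1<v_2$. For $j=1,2$, choose $t_j^*=(Z_j,u_j,k_j)\in\mathcal T$ with $u_j<v_j$. Since $Z_1\triangle Z_2=\{v_1,v_2\}$,
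$$\rho(t_2^*,t_1)=\rho(t_2^*,t_1^*)\le\max\{\beta_{v_1},\beta_{u_2}\}.$$

If $k_2\ge k_1$, then $\rho(t_1,t_2^*)=\beta_{v_2}<\min\{\beta_{v_1},\beta_{u_2}\}$. Hence the pair $t_1,t_2^*$ violates (3.3).

If $k_2<k_1$, then $\rho(t_1^*,t_2^*)=\beta_{v_1}$. All the $\beta_u$ exceed $1$, and $\beta_{u_1}\ge\beta_{v_1}^2$. Therefore
$$\rho(t_1^*,t_2^*)\rho(t_2^*,t_1^*)<\beta_{v_1}^2\beta_{u_2}\le\beta_{u_1}\beta_{u_2},$$
and the pair $t_1^*,t_2^*$ violates (3.3).

This proves the claim. Hence $|\mathcal T|\le2\cdot2^b$, and $R\ge ab2^{b-1}/2^{b+1}=ab/4$. □

In the applications, the points $p_t$ are greedy vertices. Fix an order of the jobs, and let $\mathrm{pos}_h(j)$ be the position of $j$ within $N_h$ in this order. The corresponding vertex of $P$ is

$$p(j)=\sum_{h:\,j\in N_h}\Delta_hs_{\mathrm{pos}_h(j)}.\tag{3.5}$$

Its slacks split over the intervals:

$$\varphi(X)-p(X)=\sum_h\Delta_h\lambda_h(X),\qquad \lambda_h(X)=S_{|X\cap N_h|}-\sum_{j\in X\cap N_h}s_{\mathrm{pos}_h(j)}.\tag{3.6}$$

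The following properties are immediate from this formula.

**Lemma 3.2.**

(i) $0\le\lambda_h(X)\le S_m$.

(ii) *If $X\cap N_h$ is an initial segment of $N_h$, or contains the first $m$ jobs of $N_h$, then $\lambda_h(X)=0$.*

(iii) *If $X\cap N_h$ occupies exactly the positions $1,\dots,k-1,k+1$, then $\lambda_h(X)=s_k-s_{k+1}$.*

## 4 Identical Parallel Machines

For identical machines, (EF) is within a factor $O(\log n)$ of the best possible worst-case size when $m\le n/2$.

**Theorem 4.1.** *For identical machines and arbitrary real dates, $P$ has an extended formulation of size $O(n\log n\log m)$. If $m\le n/2$, there is an instance with equal release dates and $\mathrm{xc}(P)=\Omega(n\log m)$.*

*Proof.* The upper bound is Theorem 1.1 with $\kappa=1$.

For the lower bound we use the fact that the extension complexity of a polytope is at least the binary logarithm of its number of vertices [9]. Take unit speeds, $r(j)=0$ and $d(j)=n+1-j$. The intervals of positive length have length $1$ and job sets $\{1,\dots,h\}$, for $h=1,\dots,n$.

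Let $T=\lfloor n/m\rfloor$. For $\tau=1,\dots,T$, let group $\tau$ consist of the jobs $(\tau-1)m+1,\dots,\tau m$. Order the groups as $T,T-1,\dots,1$, order each group arbitrarily, and put any remaining jobs last.

Suppose that $j$ is the $i$-th job from the end of group $\tau<T$. Then $j$ is among the first $m$ jobs of $\{1,\dots,h\}$ exactly when $j\le h<\tau m+i$. By (3.5), $p(j)=\tau m+i-j$. The vertex therefore determines the order within each of the groups $1,\dots,T-1$, and $P$ has at least $(m!)^{T-1}$ vertices. □

## 5 Uniform Parallel Machines

Let $\gamma$ be the smallest positive value of $s_k-s_{k+1}$ for $1\le k\le m$. Put $\Gamma=2S_m/\gamma$ and $\Lambda=\lceil\Gamma^2n^4\rceil$, and choose the $\beta_v$ as in either part of Lemma 3.1. In both cases they are integers, and

$$\sum_{u\ge v}\beta_u\le2\beta_v.\tag{5.1}$$

If the speeds are polynomially bounded integers, the numbers in part (ii) have $O(n\log n)$ bits.

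### 5.1 Arbitrary Release/Due Dates

*Proof of Theorem 1.2.* Let $b=n-m$, and divide the time horizon into intervals of lengths $\beta_1,\dots,\beta_b$. There are $m$ *long* jobs $L_1,\dots,L_m$, available throughout. For each $v\in V$ there is a *short* job $v$, whose window is the interval of length $\beta_v$. We index this interval by $v$.

Let $K=\{k\le m\mid s_k>s_{k+1}\}$. Since $s_{m+1}=0$, we have $a=|K|=\kappa$. Define
$$X(Z,k)=Z\cup\{L_1,\dots,L_k\},\qquad \sigma_{Z,k}(p)=\frac{\varphi(X(Z,k))-p(X(Z,k))}{\gamma}.$$
For $t=(Z,v,k)$, let $p_t$ be the greedy vertex of the order
$$Z,\quad L_1,\dots,L_{k-1},\quad v,\quad L_k,\dots,L_m,\quad\text{the other short jobs}.$$

In interval $v$, the set $X(Z,k)$ occupies the positions $1,\dots,k-1,k+1$. Lemma 3.2 (i) and (iii) give $\sigma_{Z,k}(p_t)\ge\beta_v$.

Now take any $Z'$ and $k'$, and put $Y=Y(t,k')$. The set $X(Y,k')$ is an initial segment of the order. In every interval $u\notin Z'\triangle Y$, the sets $X(Z',k')$ and $X(Y,k')$ contain the same available jobs. Such an interval contributes nothing to (3.6), by Lemma 3.2 (ii). Using (5.1), we obtain
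$$\sigma_{Z',k'}(p_t)\le\frac{S_m}{\gamma}\sum_{u\in Z'\triangle Y}\beta_u\le\Gamma\,\beta(Z'\triangle Y).$$
Thus (3.2) holds, and the two parts of Lemma 3.1 give the two assertions. □

Combining Theorems 1.1 and 1.2 yields the following result.

**Theorem 5.1.** *Fix any speeds with $\kappa$ distinct values, and let $m\le n/2$. The maximum of $\mathrm{xc}(P)$ over all dates is at least $\kappa n/8$ and at most $O(\kappa n\log^2n)$. If the speeds are distinct, it is $O(mn+n\log n\log m)$, and it is $\Theta(mn)$ when also $m\ge\log^2n$.*

### 5.2 The Same Release Dates and Different Due Dates

With equal release dates and distinct speeds, the bounds match for every $m\le n/2$.

**Theorem 5.2.** *Let $r(j)=0$ for all $j$. Then $P$ has an extended formulation of size $O(mn)$. If the speeds are distinct and $m\le n/2$, there are integer due dates with $\mathrm{xc}(P)=\Omega(mn)$. If in addition the speeds are polynomially bounded integers, there are integer due dates of $O(n\log n)$ bits with $\mathrm{xc}(P)=\Omega(mn/\log n)$.*

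*Proof.* Number the jobs so that $d(1)\ge\dots\ge d(n)$, and put $d(n+1)=0$. Reindex the intervals so that $N_h=\{1,\dots,h\}$ and $\Delta_h=d(h)-d(h+1)$, for $h=1,\dots,n$.

*Upper bound.* We replace the tree by a path that follows the due dates, as the algorithm of Sahni and Cho [14] does. With vectors $e^h,g^h\in\mathbb R^m$, scalars $x^h$, and $e^{n+1}=0$, impose
$$g^h=\Delta_hs+e^{h+1},\qquad G(e^h,x^h;g^h),\qquad 0\le p(h)\le x^h\qquad(h=1,\dots,n).$$
Each copy of $G$ has $a=1$, so the total size is $O(mn)$.

Given $w\ge0$, let $y^h$ be the sorted vector of the $m$ largest elements of $w[N_h]$, padded with zeros, and let $y^0=0$. Lemma 2.1 (i) gives
$$y^{h-1}\cdot e^h+w(h)x^h\le\Delta_h\langle s,w[N_h]\rangle+y^h\cdot e^{h+1}.$$
Summing over $h$ bounds $w\cdot p$ by the value (2.2). Equality is attained by applying Lemma 2.1 (ii) for $h=n,\dots,1$, since each $g^h$ is then a sum of sorted vectors. As in Sect. 2, the projection is $P$.

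*Lower bound.* Let $a=\lfloor m/2\rfloor$ and $T=\lfloor n/(2m)\rfloor$. Divide the jobs $1,\dots,n$ into $T$ consecutive blocks. Each block consists of $a$ *leading* jobs, then $a$ *marked* jobs, then at least $m$ *fillers*.

Identify the marked jobs, in increasing order, with $V=\{1,\dots,b\}$, where $b=aT$. Set $\Delta_h=\beta_v$ if job $h$ is the marked job $v$, set $\Delta_n=1$, and set all other lengths to zero. This determines the due dates. Let $K=\{1,\dots,a\}$.

Let $X_\tau(Z,k)$ consist of all jobs in the blocks after block $\tau$, together with the following jobs of block $\tau$: its fillers, its marked jobs in $Z$, and its first $k$ leading jobs. Define
$$\sigma_{Z,k}(p)=\frac1\gamma\sum_{\tau=1}^T\big(\varphi(X_\tau(Z,k))-p(X_\tau(Z,k))\big).$$

For $t=(Z,v,k)$, let $p_t$ be the greedy vertex that takes the blocks in the order $T,\dots,1$ and orders each block as follows:

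1. the fillers;
2. the marked jobs in $Z$;
3. the first $k-1$ leading jobs, in order;
4. the job $v$, if it belongs to the block;
5. the remaining leading jobs, in order;
6. the remaining marked jobs.

Suppose that $v$ lies in block $\tau$, and let $c\le a-1$ be the number of elements of $Z$ in this block that are smaller than $v$. In the interval of $v$, the set $X_\tau(Z,k)$ occupies the positions $1,\dots,c+k-1,c+k+1$. Since $c+k<m$ and the speeds are distinct, Lemma 3.2 (i) and (iii) give $\sigma_{Z,k}(p_t)\ge\beta_v$.

For the second inequality in (3.2), fix $Z'$, $k'$ and $\tau$, and put $Y=Y(t,k')$ and $X=X_\tau(Z',k')$. By Lemma 3.2 (ii), $\lambda_h(X)=0$ in each of the following cases.

- Job $h$ is a marked job of an earlier block. Then $X\cap N_h=\emptyset$.
- Job $h$ is a marked job of a later block, or $h=n$. Then $N_h$ contains the fillers of block $\tau$, so $X$ contains the first $m$ jobs of $N_h$.
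- Job $h$ is a marked job of block $\tau$ that is smaller than every element of $Z'\triangle Y$. Then $X\cap N_h=X_\tau(Y,k')\cap N_h$, and $X_\tau(Y,k')$ is an initial segment of the order.

So the interval of a marked job $u$ contributes only to the term of its own block, and only if $u$ is at least some element of $Z'\triangle Y$. Lemma 3.2 (i) and (5.1) now give $\sigma_{Z',k'}(p_t)\le\Gamma\beta(Z'\triangle Y)$.

Hence (3.2) holds. Since $ab=a^2T=\Omega(mn)$, Lemma 3.1 gives both lower bounds. □

## Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

We first build a comparator network on $\ell+a$ wires with the following property: whenever the first $\ell$ inputs are nonincreasing, the first $\ell$ outputs are the $\ell$ largest inputs, in nonincreasing order. If $a=0$, no comparator is needed.

Otherwise let $\mu=\min\{\ell,a\}$. Cut the first $\ell$ wires into $\lceil\ell/\mu\rceil$ consecutive blocks and the other wires into $\lceil a/\mu\rceil$ groups, each of at most $\mu$ wires. To insert a group, sort it together with the first block, leaving the largest values in the block. Repeat with the values now on the group's wires and the second block, and so on.

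Before each step, the values in the current block are at least those in all later blocks. Hence that block receives the largest values not yet placed. Inserting the groups one after another therefore gives the required network.

The network uses $\lceil\max\{\ell,a\}/\mu\rceil$ sorting networks on at most $2\mu$ wires. Each needs $O(\mu\log(2\mu))$ comparators by [1], which gives the size bound. Using Batcher's simpler networks [2] instead costs one more factor $O(\log(2\mu))$.

The system $G$ has a nonnegative variable for each wire segment. The input segments carry $(e,x)$, and the output segments carry $(g,0,\dots,0)$. For a comparator with input variables $\xi,\xi'$, variable $\eta^+$ on the maximum output and variable $\eta^-$ on the minimum output, impose, as in [9],
$$\xi+\xi'=\eta^++\eta^-,\qquad \xi\le\eta^+,\qquad\xi'\le\eta^+ .$$

(i) Run the network on the numbers $(y,u)$, and weight each variable by the number on its segment. If $\xi$ and $\xi'$ have weights $\omega\ge\omega'$, then
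$$\omega\xi+\omega'\xi'=\omega'(\xi+\xi')+(\omega-\omega')\xi\le\omega\eta^++\omega'\eta^- .$$
So the weighted sum does not decrease across a comparator. It equals $y\cdot e+u\cdot x$ at the inputs and $z\cdot g$ at the outputs.

(ii) Rank the entries of $(y,u)$ by $1,\dots,\ell+a$ in nonincreasing order, preserving the order within $y$. Let $\pi(k)$ be the rank of $y_k$. Then $\pi$ is increasing and $k\le\pi(k)\le k+a$.

Send the ranks through the network, always directing the smaller rank to the maximum output. For $k\le\ell$, rank $k$ arrives at output $k$. Give each segment that carries rank $k$ the value $g_k$, where $g_k=0$ for $k>\ell$. Since $g$ is sorted, all constraints hold. Moreover, $e_k=g_{\pi(k)}$ and $y\cdot e+u\cdot x=z\cdot g$. □

### A.2 Proof of Lemma 3.1 (ii)

Fix a color class $\mathcal T$. For $u\in V$ and $k\in K$, let $\mathcal Z_{u,k}=\{Z\mid(Z,u,k)\in\mathcal T\}$.

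We claim the following. Suppose that $t=(Z,v,k)\in\mathcal T$, that $u<v$, and that $Z'\in\mathcal Z_{u,k}$ agrees with $Z$ on $\{1,\dots,v-1\}$. Then $v\notin Z'$.

Suppose instead that $v\in Z'$, and put $t'=(Z',u,k)$. The sets $Z'$ and $Z\cup\{v\}$ agree on $\{1,\dots,v\}$, so $\rho(t,t')<\beta_v$. The smallest element of $Z\triangle(Z'\cup\{u\})$ is $u$, so $\rho(t',t)=\beta_u$. This contradicts (3.3) and proves the claim.

Fix $u$ and $k$, and reveal a uniformly random set $Z\subseteq V$ in the order $1,\dots,b$. Call a position $v$ *forced* if every member of $\mathcal Z_{u,k}$ that agrees with $Z$ on $\{1,\dots,v-1\}$ omits $v$. Whether $v$ is forced is known before $v$ is revealed. At a forced position we have $v\in Z$ with conditional probability $1/2$, and in that case $Z\notin\mathcal Z_{u,k}$. Hence the probability that $Z$ belongs to $\mathcal Z_{u,k}$ and has at least $D$ forced positions is at most $2^{-D}$.

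Suppose that $Z$ occurs in more than $D$ triples of $\mathcal T$. By (3.4), these triples share one value $k$. Let $u$ be their smallest middle entry. Then $Z\in\mathcal Z_{u,k}$, and by the claim the other middle entries are forced. A union bound over $(u,k)$ shows that at most $ab2^{b-D}$ sets $Z$ are of this kind. Each of them occurs in at most $b$ triples of $\mathcal T$.

With $D=\lceil\log_2(ab^2)\rceil$, we obtain
$$|\mathcal T|\le D2^b+ab^22^{b-D}\le(D+1)2^b .$$
There are $ab2^{b-1}$ triples in total, so the number of colors is at least $ab/(2D+2)$. □
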